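\documentclass[]{article}

\usepackage{amsmath, amssymb, amsthm, bbm}
\usepackage[a4paper, total={6.25in, 9.0in}]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\AUC}{\operatorname{AUC}}
\newcommand{\CID}{\operatorname{CID}}
\newcommand{\CMA}{\operatorname{CMA}}
\newcommand{\CPA}{\operatorname{CPA}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Optimizing Monotone Dependence: \\ The Limits of Pooling Adjacent Violators}
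\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For a dichotomous outcome, the pool-adjacent-violators (PAV) algorithm finds a nondecreasing transformation of a predictor that maximizes the area under the ROC curve ($\AUC$).  \citet{Walz2025} ask what becomes of this fact for two extensions of $\AUC$ to ordered outcomes, the coefficient of monotone association ($\CMA$) and the C index.  We answer the question for finite data sets.  For a concordance measure with positive weights on pairs of outcome levels, PAV is always optimal if, and only if, the weights satisfy Ptolemy's relation.  Otherwise its worst-case shortfall is $\frac{1}{2}$, the largest value possible.  Thus PAV always maximizes $\CMA$, whereas for the C index the guarantee ends at three outcome levels.

We then determine the cost of maximizing the C index on $n$ observations.  An explicit construction turns the maximum inner product problem into an instance of this task.  Under the orthogonal vectors hypothesis, accuracy $n^{-\kappa}$, where $1 < \kappa \leq 2$, therefore cannot be reached in time $\cO(n^{\kappa - \delta})$ for any $\delta > 0$.  This holds for data without ties, and also for a fixed number of outcome levels that depends on $\kappa$ and $\delta$ only.  In particular, quadratic-time dynamic programming has the optimal exponent for exact maximization under this hypothesis.  A new deterministic algorithm matches the lower bound.  It reaches accuracy $\varepsilon$ in time $n + 1/\varepsilon$ up to logarithmic factors, provided that the proportion of tied outcome pairs is bounded away from one.

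\medskip
\textit{Keywords}: butterfly algorithm, coefficient of monotone association, concordance index, isotonic regression, nontransitive dice, orthogonal vectors, Somers' $D$
\end{abstract}

\section{Introduction}  \label{sec:introduction}

Rank-based measures of predictive ability do not change when the predictor undergoes a strictly increasing transformation.  A transformation that is merely nondecreasing can improve them, because it may turn wrongly ordered pairs into ties.  For dichotomous outcomes and the area under the ROC curve ($\AUC$), this effect is fully understood.  The pool-adjacent-violators (PAV) algorithm \citep{Ayer1955, Barlow1972} yields the concave hull of the ROC curve, and so it maximizes $\AUC$ in linear time after sorting \citep{Fawcett2007}.

\citet{Walz2025} study two measures that extend $\AUC$ to all linearly ordered outcomes.  To treat them together, consider data $(X_1,Y_1), \ldots, (X_n,Y_n)$ with real predictor values and with outcomes that are labeled by levels in $\{1, \ldots, M\}$ and are not all equal.  Given weights $w(a,b) > 0$ for $1 \leq a < b \leq M$, define the weighted concordance of a nondecreasing transformation $m$ as
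\begin{align}  \label{eq:Cw}
C^w(m) = \frac{\sum_{Y_i < Y_j} w(Y_i,Y_j) \, s(m(X_i), m(X_j))}{\sum_{Y_i < Y_j} w(Y_i,Y_j)},
\end{align}
where $s(x,x') = \one\{x < x'\} + \frac{1}{2} \one\{x = x'\}$.  Unit weights give the C index ($\CID$) of \citet{Harrell1996}, which is a rescaled Kendall's Tau in the absence of ties.  If $w(a,b)$ is the difference between the mid ranks of the levels $b$ and $a$, we obtain the coefficient of monotone association ($\CMA$), which plays the same role for Spearman's Rho \citep[Proposition 3.2]{Walz2025}.  The choice $w(a,b) = b - a$, with the observed levels numbered consecutively, gives the coefficient of predictive ability ($\CPA$) of \citet{Gneiting2022}.  We write $C^w$ for the value at the identity, and we let
\begin{align}  \label{eq:problem}
C^w_* = \max \{ C^w(m) : m \textrm{ nondecreasing} \},
\end{align}
with $\CID_*$ denoting this maximum for unit weights.  Constant transformations are allowed and have value $\frac{1}{2}$.

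In their concluding section, \citet{Walz2025} ask whether the optimality of PAV has counterparts for their measures and for general outcomes.  We show that the two measures, whose theory is otherwise closely parallel, behave very differently in this respect.  There are three results.

First, PAV solves \eqref{eq:problem} for all data if, and only if, the weights satisfy Ptolemy's relation (Theorem \ref{thm:dichotomy}).  The relation holds for $\CMA$ and $\CPA$.  For the C index it holds precisely when $M \leq 3$.  When it fails, there are data on which PAV makes no move although the attainable gain is arbitrarily close to $\frac{1}{2}$, and no larger gain is possible.

Second, no other exact algorithm for the C index is nearly as fast as PAV, unless the orthogonal vectors hypothesis of computational complexity is false.  Under this hypothesis, approximating $\CID_*$ within $n^{-\kappa}$ takes time $n^{\kappa - o(1)}$ for each $\kappa \in (1,2]$ (Theorem \ref{thm:lower}).  Finding a transformation with accuracy $n^{-2}$ is the same as finding an optimal one.

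Third, these exponents are attained whenever the proportion of tied outcome pairs is bounded away from one (Theorem \ref{thm:upper}).  In particular, for such data a transformation within $1/n$ of the optimum can be found in nearly linear time.  The first and third results are unconditional.

Several strands of earlier work are relevant.  The obstruction to PAV is the nontransitivity of Mann--Whitney comparisons \citep{Steinhaus1959, Brown2002}.  The link between transitivity and skew-symmetric forms of rank two is familiar from utility theory \citep{Fishburn1983}, and the positive half of our first result is a short consequence of the classical theory of isotonic regression.  Problem \eqref{eq:problem} is an optimal partitioning problem, so the dynamic programs of \citet{Fisher1958} and \citet{Jackson2005} apply.  For the C index they give an $\cO(n^2)$ algorithm.  We know of no earlier algorithm with a smaller exponent, and of no earlier lower bound.  Binning under other criteria is studied by \citet{NavasPalencia2020} and \citet{Toccaceli2026}.

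The closest hardness result is due to \citet{Kunnemann2017}, who reduce inner product optimization to partitioning with low-rank block costs.  In their setting, the reduction may choose the vectors that define the costs freely.  Here all costs are counts of inversions in one sequence of observations.  We use their divide-and-conquer scheme in our algorithm, and we use a dimension reduction of \citet{Saha2026} to obtain the lower bound for a fixed number of levels.

Section \ref{sec:PAV} determines the scope of PAV, and Section \ref{sec:cost} gives the lower and upper bounds for the C index.  Section \ref{sec:discussion} discusses implications and open problems.  The proofs are in two appendices.  Logarithms are to base two.

\section{How far the pool-adjacent-violators (PAV) algorithm extends}  \label{sec:PAV}

We first express \eqref{eq:problem} in terms of a skew-symmetric bilinear form.  The rank of this form decides whether PAV succeeds.

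\subsection{Groups, blocks, and violators}  \label{sec:blocks}

A \textit{group} is a maximal set of observations that share a predictor value.  The \textit{count vector} of a set of observations is the element of $\real^M$ that lists how often each outcome level occurs in the set.  Let $p_1, \ldots, p_g$ be the count vectors of the groups in increasing order of the predictor, and let $z_t = p_1 + \cdots + p_t$, with $z_0 = 0$.  A nondecreasing transformation affects \eqref{eq:Cw} only through the way in which it merges consecutive groups into \textit{blocks}.  We can thus identify it with a sequence of \textit{cuts} $0 = t_0 < t_1 < \cdots < t_h = g$.  The blocks have count vectors $q_r = z_{t_r} - z_{t_{r-1}}$.

Extend the weights by $w(b,a) = -w(a,b)$ and $w(a,a) = 0$, and put
\begin{align*}
\omega(p,q) = \sum_{a=1}^M \sum_{b=1}^M w(a,b) \, p(a) \, q(b)
\end{align*}
for $p, q \in \real^M$.  Let $W$ be the denominator in \eqref{eq:Cw}, which does not depend on $m$.  Since $s(x,x') = \frac{1}{2} + \frac{1}{2} \sgn(x' - x)$ and $\omega(z,z) = 0$, we have
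\begin{align}  \label{eq:S}
C^w(m) = \frac{1}{2} + \frac{S}{2W}, \qquad \textrm{where} \qquad
S = \sum_{r < r'} \omega(q_r, q_{r'}) = \sum_{r=1}^h \omega(z_{t_{r-1}}, z_{t_r}).
\end{align}
We write $S_*$ for the maximum of $S$ over all sequences of cuts.

Pooling the blocks $r$ and $r+1$ changes $S$ by $-\omega(q_r,q_{r+1})$.  Accordingly, we call them \textit{violators} if $\omega(q_r,q_{r+1}) \leq 0$.  For the C index, this says that the Mann--Whitney comparison of the outcomes in the two blocks does not favor the later block.  The PAV algorithm starts from the groups and pools adjacent violators, in any order, until none remain.  For $M = 2$ this is the usual algorithm.  The \textit{shortfall} of PAV is the difference between $C^w_*$ and the value at which the algorithm stops.

\subsection{Ptolemy's relation decides optimality}  \label{sec:Ptolemy}

We say that the weights satisfy \textit{Ptolemy's relation} if
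\begin{align}  \label{eq:Ptolemy}
w(a,c) \, w(b,d) = w(a,b) \, w(c,d) + w(a,d) \, w(b,c) \qquad \textrm{whenever } a < b < c < d.
\end{align}

\begin{theorem}  \label{thm:dichotomy}
Fix\/ $M \geq 2$ and positive weights\/ $w$.
\begin{itemize}
\item[(a)] Suppose that \eqref{eq:Ptolemy} holds.  Then PAV attains\/ $C^w_*$ for every data set and every order of pooling.  Its final blocks are the level sets of the weighted isotonic least squares regression of\/ $\theta(Y)$ on\/ $X$ with case weights\/ $\nu(Y)$, where
\begin{align*}
\nu(a) = w(1,a) + w(a,M) \qquad \textrm{and} \qquad \theta(a) = \frac{w(1,a)}{\nu(a)}.
\end{align*}
\item[(b)] Suppose that \eqref{eq:Ptolemy} fails.  For every data set\/ $\cD$, every integer\/ $k \geq 2$, and every\/ $\varepsilon > 0$, there is a data set\/ $\cD'$ with
\begin{align*}
|C^w(\cD') - C^w(\cD)| < \varepsilon \qquad \textrm{and} \qquad C^w_*(\cD') > C^w_*(\cD) - \varepsilon
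\end{align*}
in which pooling any\/ $j$ consecutive groups, $2 \leq j \leq k$, strictly decreases the weighted concordance.  In particular, PAV leaves\/ $\cD'$ unchanged.
\item[(c)] The supremum of the shortfall of PAV over all data sets is\/ $0$ if \eqref{eq:Ptolemy} holds, and\/ $\frac{1}{2}$ otherwise.
\end{itemize}
\end{theorem}

Part (b) shows that, without \eqref{eq:Ptolemy}, the absence of local violations places no limit on what pooling can still gain.  This is not confined to predictors that are worse than chance.  For instance, four observations with increasing predictor values and outcomes $2, 1, 4, 3$ have $\CID = \frac{2}{3}$ and $\CID_* = \frac{5}{6}$.  Hence there are data on four levels where PAV stops near $\frac{2}{3}$ although nearly $\frac{5}{6}$ is attainable.

\subsection{Consequences for CMA and the C index}  \label{sec:consequences}

Weights of the form $w(a,b) = \psi(b) - \psi(a)$ satisfy \eqref{eq:Ptolemy} identically.  For such weights $\nu$ is constant and $\theta$ is an increasing affine function of $\psi$.  For unit weights, \eqref{eq:Ptolemy} reads $1 = 2$, so it holds only when there are fewer than four levels.

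\begin{corollary}  \label{cor:measures}
\mbox{}
\begin{itemize}
\item[(a)] For any number of levels, the isotonic least squares regression of the mid ranks of the outcomes on the predictor maximizes\/ $\CMA$.  The isotonic regression of the level numbers maximizes\/ $\CPA$.
\item[(b)] For three levels, the isotonic regression of the scores\/ $0, \frac{1}{2}, 1$ with case weights\/ $1, 2, 1$ maximizes the C index.
\item[(c)] For each\/ $M \geq 4$, the supremum of the shortfall of PAV for the C index is\/ $\frac{1}{2}$.
\end{itemize}
\end{corollary}

One might hope to rescue isotonic regression for the C index by choosing other scores, or by replacing the mean with another functional.  The following example rules this out.

\begin{example}  \label{ex:dice}
Let $A$, $B$, and $C$ be the count vectors of the outcome lists $(2,2,4)$, $(1,3,3,3,3)$, and $(1,4)$.  For unit weights,
\begin{align*}
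\omega(A,B) = \omega(B,C) = \omega(C,A) = 1.
\end{align*}
Consider 20 observations in six groups with count vectors $A, B, C, A, B, C$.  The sum $A + B + C$ is $\omega$-orthogonal to $A$, $B$, and $C$.  Modulo this sum, $z_0, \ldots, z_6$ equal $0, A, -C, 0, A, -C, 0$.  In the last sum in \eqref{eq:S}, a step from a cut in $\{1,4\}$ to a cut in $\{2,5\}$ therefore contributes $1$, a step from $2$ to $4$ contributes $-1$, and all other steps contribute $0$.  Thus $S_* = 2$, and the maximum is attained only if all six groups remain separate.

Every optimal transformation consequently assigns different values to two blocks with identical outcomes.  No method whose fitted value on each block is a function of the outcomes in that block can be optimal for these data.
\end{example}

\section{The computational cost of maximizing the C index}  \label{sec:cost}

From now on we use unit weights.  If $N_1, \ldots, N_M$ are the frequencies of the levels, then $\gamma = \sum_a (N_a/n)^2$ is the proportion of tied outcome pairs, called the empirical 2-granularity by \citet{Walz2025}, and
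\begin{align}  \label{eq:CID}
\CID(m) = \frac{1}{2} + \frac{S}{n^2 (1 - \gamma)}.
\end{align}
A transformation $m$ is \textit{$\varepsilon$-optimal} if $\CID(m) \geq \CID_* - \varepsilon$.  As $S$ is an integer and $\gamma > 0$, an $n^{-2}$-optimal transformation is optimal.  Running times refer to a random access machine with words of logarithmic length, on which two data values can be compared in constant time.  Transformations are reported as lists of cuts.

\subsection{A lower bound}  \label{sec:lower}

Nontransitive comparisons on four levels suffice to multiply two integers.  By stacking $D$ such quadruples of levels, we make the optimal cuts select the best pair from two lists of vectors.

\begin{theorem}  \label{thm:embedding}
Let\/ $\cU$ and\/ $\cV$ be lists of\/ $N$ vectors each in\/ $\integer^D$, with entries bounded in absolute value by an integer\/ $H \geq 1$, and let\/ $r$ be a positive even integer.  In time\/ $\cO(n \log n)$ one can construct data of size\/ $n = 32 \, r N D H$, with pairwise distinct predictor values, such that
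\begin{align}  \label{eq:embedding}
S_* = 2 r^2 \max \Big\{ 0, \, \max_{u \in \cU, \, v \in \cV} \langle u, v \rangle \Big\}.
\end{align}
The outcomes can be chosen either to be uniformly distributed on\/ $4D$ levels or to be pairwise distinct.
\end{theorem}

This result is unconditional.  To turn it into a bound on running times, we use the following standard assumption \citep[Definition 1.1]{Saha2026}.

\medskip
\noindent
\textbf{Orthogonal vectors hypothesis (OVH).}  For each $\delta > 0$ there is a $\lambda > 0$ such that the following problem cannot be solved in time $\cO(N^{2-\delta})$: given two lists of $N$ vectors in $\{0,1\}^{\lceil \lambda \log N \rceil}$, decide whether some vector in the first list is orthogonal to some vector in the second.\footnote{OVH was originally motivated by the strong exponential time hypothesis, which implies it \citep{Williams2005}.  A refutation of that stronger hypothesis has been announced \citep{OpenAI2026}, and we do not use it.  To our knowledge, OVH remains open.}

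\begin{theorem}  \label{thm:lower}
Assume OVH, and let\/ $\kappa \in (1,2]$ and\/ $\delta > 0$.  There is an integer\/ $M = M(\kappa,\delta)$ such that, on each of the following two classes of data, no algorithm with running time\/ $\cO(n^{\kappa - \delta})$ always finds an\/ $n^{-\kappa}$-optimal transformation, and none always computes\/ $\CID_*$ with error at most\/ $n^{-\kappa}$:
\begin{itemize}
\item[(a)] data with pairwise distinct predictor values and pairwise distinct outcomes;
\item[(b)] data with pairwise distinct predictor values and outcomes uniformly distributed on\/ $M$ levels.
\end{itemize}
\end{theorem}

\begin{remark}  \label{re:fixed}
For $\kappa = 2$, the dependence of $M$ on $\delta$ cannot be avoided.  By \eqref{eq:S}, our problem is a least-weight subsequence problem whose weights are inner products of integer vectors of dimension $M$.  Lemmas 3.5, 3.7, and 3.8 of \citet{Kunnemann2017} reduce it to inner product optimization in dimension $M + 4$, for which algorithms with exponent below two are known in every fixed dimension \citep[see][Section 1]{Saha2026}.  Hence each fixed $M$ admits an exact algorithm with exponent below two.  Under OVH, the best exponents approach two as $M$ grows.
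\end{remark}

\subsection{A matching algorithm}  \label{sec:upper}

The obvious route to accuracy of order $\varepsilon$ is to allow cuts only on a grid of spacing $\varepsilon n$.  The dynamic program then examines about $\varepsilon^{-2}$ candidate blocks, which is the square of the lower bound and is already quadratic in $n$ for $\varepsilon = 1/n$.  The next result closes the gap.

\begin{theorem}  \label{thm:upper}
There is a deterministic algorithm that, for any data and any\/ $\varepsilon > 0$, finds an\/ $\varepsilon$-optimal transformation for the C index in time
\begin{align*}
\cO \! \left( \left( n + \frac{1}{\varepsilon \, (1 - \gamma)} \right) \log^8 n \right) .
\end{align*}
The implied constant does not depend on the number of outcome levels.
\end{theorem}

The idea is as follows.  If the left end of a block varies over $a$ consecutive positions and the right end over $b$ positions, then the gain from pooling the block is the sum of a function of the left end and a function of the right end, up to an error of at most $ab$.  Only the product $ab$ matters, so resolution at one end can be traded for resolution at the other.  The same structure underlies butterfly algorithms for oscillatory sums \citep{Michielssen1996, Candes2009}, and we carry their recursion over from sums to maxima.  The required counts of inversions are approximated by means of point sets of low discrepancy.

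The data in Theorem \ref{thm:lower} have $\gamma \leq \frac{1}{2}$, so the two bounds can be combined.

\begin{corollary}  \label{cor:tight}
Let\/ $\kappa \in (1,2]$.  For data with\/ $\gamma \leq \frac{1}{2}$, an\/ $n^{-\kappa}$-optimal transformation for the C index can be found in time\/ $\cO(n^\kappa \log^8 n)$.  Under OVH, the exponent\/ $\kappa$ cannot be lowered.
\end{corollary}

\section{Discussion}  \label{sec:discussion}

\citet{Walz2025} express a mild preference for $\CMA$ over the C index because it is less sensitive to the discretization of the outcome.  Our results give a further reason.  The connection between $\AUC$ and isotonic regression carries over to $\CMA$ in full, with mid ranks taking the place of binary labels.  For the C index it carries over to three outcome levels and no further.

The lower bound concerns accuracies that are finer than sampling error, and it is a statement about the worst case.  It explains why an exact analogue of PAV should not be expected.  It does not prevent optimization to statistical precision, since Theorem \ref{thm:upper} reaches accuracy $1/n$ in nearly linear time when $\gamma$ is bounded away from one.  We have made no attempt to reduce the logarithmic factors, and we make no claim about practical speed.

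Two questions remain.  We do not know the best exponent for exact maximization when the number of levels is small and fixed, starting with $M = 4$.  Also, the data in Theorem \ref{thm:dichotomy}(b) oscillate rapidly, and it would be useful to know the shortfall of PAV for samples from smooth regression models.

\appendix

\renewcommand\theequation{\thesection.\arabic{equation}}

\section{Proofs for Section~\ref{sec:PAV}}  \label{app:PAV}

\setcounter{equation}{0}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}(a)]
For all levels $b$ and $c$,
\begin{align}  \label{eq:rank2}
w(1,M) \, w(b,c) = w(b,M) \, w(1,c) - w(1,b) \, w(c,M).
\end{align}
Indeed, both sides are skew-symmetric, so we may assume that $b < c$.  The identity is trivial if $b = 1$ or $c = M$.  Otherwise it is \eqref{eq:Ptolemy} for the levels $1 < b < c < M$.

Define the linear forms $\xi(p) = \sum_a \nu(a) \, p(a)$ and $\zeta(p) = \sum_a \nu(a) \, \theta(a) \, p(a)$.  Then $\xi(p) > 0$ for every nonzero count vector $p$, and \eqref{eq:rank2} gives
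\begin{align}  \label{eq:det}
w(1,M) \, \omega(p,q) = \xi(p) \, \zeta(q) - \zeta(p) \, \xi(q).
\end{align}
For a sequence of cuts, let $\Phi$ be the piecewise linear function on $[0, \xi(z_g)]$ that interpolates the points $(\xi(z_{t_r}), \zeta(z_{t_r}))$, where $r = 0, \ldots, h$.  Since $xy' - yx' = x'y' - xy - (x' - x)(y + y')$, equations \eqref{eq:S} and \eqref{eq:det} yield
\begin{align}  \label{eq:area}
w(1,M) \, S = \xi(z_g) \, \zeta(z_g) - 2 \int_0^{\xi(z_g)} \Phi(x) \, \mathrm{d}x.
\end{align}
By \eqref{eq:det}, two adjacent blocks are violators if, and only if, the slope of $\Phi$ does not increase at the cut between them.  Pooling them does not raise $\Phi$ anywhere.  When PAV stops, $\Phi$ is therefore convex and lies on or below all points $(\xi(z_t), \zeta(z_t))$, where $t = 0, \ldots, g$.  It then lies on or below the interpolant for every other sequence of cuts, and \eqref{eq:area} proves optimality.

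The final $\Phi$ is the greatest convex minorant of the cumulative sum diagram, and its slope increases strictly at each interior cut.  Its slopes are the values of the stated isotonic regression \citep[Chapter 1]{Barlow1972}.
\end{proof}

The next construction winds a helix around the given data.  The device is borrowed from the approximation of arbitrary curves by transverse curves in contact geometry \citep{Geiges2008}, but no result from that field is needed.

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}(b)]
\textit{Step 1: Two directions.}  We construct linear maps $E, F : \real^M \to \real^M$ such that
\begin{align}  \label{eq:frame}
\omega(x, Ex) = \omega(x, Fx) = 0 \qquad \textrm{and} \qquad \omega(Ex, Fx) > 0
\end{align}
for all $x$ with strictly positive entries.

The principal minor of the skew-symmetric matrix $w$ on the levels $a < b < c < d$ is the square of the difference between the two sides of \eqref{eq:Ptolemy}.  If \eqref{eq:Ptolemy} held for all quadruples with $a = 1$ and $d = M$, then \eqref{eq:rank2} would hold, $w$ would have rank two, and \eqref{eq:Ptolemy} would hold for all quadruples.  Hence $\omega$ is nondegenerate on the coordinate subspace $U$ that belongs to certain levels $1 < b < c < M$.

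For each $x \in \real^M$ there is thus a unique $\hat{x} \in U$, depending linearly on $x$, such that $\omega(x,y) = \omega(\hat{x},y)$ for all $y \in U$.  If $x$ has strictly positive entries and $y$ is the first unit vector, then $\omega(x,y) < 0$, so $\hat{x} \neq 0$.  Choose linear coordinates on $U$ in which
\begin{align*}
\omega(y,y') = y_1 y_2' - y_2 y_1' + y_3 y_4' - y_4 y_3'.
\end{align*}
If $\hat{x}$ has coordinates $(y_1,y_2,y_3,y_4)$, let $Ex$ and $Fx$ be the elements of $U$ with coordinates $(-y_3, y_4, y_1, -y_2)$ and $(-y_4, -y_3, y_2, y_1)$.  Then $\omega(\hat{x},Ex) = \omega(\hat{x},Fx) = 0$ and $\omega(Ex,Fx) = y_1^2 + y_2^2 + y_3^2 + y_4^2$, which proves \eqref{eq:frame}.

\textit{Step 2: The data.}  Formula \eqref{eq:S} defines $C^w$ and $C^w_*$ for any finite list of nonnegative real vectors with $W > 0$.  Both quantities are continuous in these vectors and invariant under a common rescaling.  We may therefore assume that the count vectors $p_1, \ldots, p_g$ of $\cD$ have strictly positive entries.  Moreover, it suffices to construct $\cD'$ from strictly positive real vectors.  All required inequalities are strict, so we can afterwards pass to nearby rational vectors and clear denominators.

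Let $R$ be a large integer.  Let $x_1, x_2, \ldots$ be the finite sequence that consists of $R^2$ copies of $p_1$, then the $R - 1$ points that divide the segment from $p_1$ to $p_2$ into $R$ equal parts, then $R^2$ copies of $p_2$, and so on, ending with $R^2$ copies of $p_g$.  We call the run of copies of $p_t$ the $t$-th stage.  Put $\phi = \pi/k$, and let the groups of $\cD'$ have count vectors
\begin{align*}
p_i' = x_i + \sigma \cos(i \phi) \, E x_i + \sigma \sin(i \phi) \, F x_i.
\end{align*}
The convex hull $K$ of $p_1, \ldots, p_g$ is a compact subset of the open positive orthant.  So we can fix $\sigma > 0$, independently of $R$, such that all $p_i'$ are strictly positive.

\textit{Step 3: No local improvement.}  If $x_i = x_j = x$, then \eqref{eq:frame} gives
\begin{align}  \label{eq:helix}
\omega(p_i', p_j') = \sigma^2 \sin((j-i) \phi) \, \omega(Ex,Fx).
\end{align}
For $0 < j - i < k$ we have $x_j = x_i + \cO(1/R)$, so \eqref{eq:helix} holds with $x = x_i$ up to an error $\cO(1/R)$, uniformly in $i$.  Here $\sin((j-i)\phi) \geq \sin \phi > 0$, and $\omega(Ex,Fx)$ has a positive minimum on $K$.  For large $R$, therefore, $\omega(p_i',p_j') > 0$ whenever $0 < j - i < k$.  Pooling between $2$ and $k$ consecutive groups removes a nonempty sum of such terms from $S$.

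\textit{Step 4: The values.}  The partial sums of $\cos(i\phi)$ and $\sin(i\phi)$ are bounded.  Hence the vectors $p_i'$ in the $t$-th stage sum to $R^2 p_t + \cO(1)$.  For the same reason, \eqref{eq:helix} shows that the pairs $i < j$ within a stage contribute $\cO(R^2)$ to $S$.  Pairs with an index outside the stages contribute $\cO(R^3)$.  For the identity transformation we thus have
\begin{align*}
S(\cD') = R^4 S(\cD) + \cO(R^3) \qquad \textrm{and} \qquad W(\cD') = R^4 \, W(\cD) + \cO(R^3),
\end{align*}
so that $C^w(\cD') \to C^w(\cD)$ as $R \to \infty$.  Finally, take optimal cuts $t_r$ for $\cD$, with block vectors $q_r$, and cut $\cD'$ at the ends of the stages $t_1, \ldots, t_h$.  The resulting block vectors are $R^2 q_r + \cO(R)$, and their weighted concordance tends to $C^w_*(\cD)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}(c)]
Under \eqref{eq:Ptolemy} the claim is part (a).  For nondecreasing $m$ we have $s(m(x),m(x')) \leq s(x,x') + \frac{1}{2}$, so $C^w_* \leq C^w + \frac{1}{2}$.  As PAV never decreases the weighted concordance, its shortfall is at most $\frac{1}{2}$.  If \eqref{eq:Ptolemy} fails, apply part (b) to the two observations $(1,M)$ and $(2,1)$, for which $C^w = 0$ and $C^w_* = \frac{1}{2}$.
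\end{proof}

\section{Proofs for Section~\ref{sec:cost}}  \label{app:cost}

\setcounter{equation}{0}

We begin with a lemma that allows us to break ties in the predictor.

\begin{lemma}  \label{le:runs}
Let\/ $X_1 < \cdots < X_n$, and split\/ $1, \ldots, n$ into consecutive runs, on each of which\/ $Y_i$ is nonincreasing.  Then\/ $S_*$ is attained by a sequence of cuts none of which lies in the interior of a run.
\end{lemma}

\begin{proof}
Take an optimal sequence with the fewest cuts in the interiors of runs.  Suppose that it has such a cut $t$, with neighboring cuts $t^- < t < t^+$.  Let the run be $\{a+1, \ldots, b\}$, so that $a < t < b$, and put $l = \max(a,t^-)$ and $l' = \min(b,t^+)$.  If $t$ is moved to $i \in \{l, \ldots, l'\}$, the terms in \eqref{eq:S} that depend on $i$ sum to
\begin{align*}
\varphi(i) = \omega(z_{t^-}, z_i) + \omega(z_i, z_{t^+}) = \omega(z_i, z_{t^+} - z_{t^-}).
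\end{align*}
This remains correct if $i$ coincides with a neighboring cut, because $\omega(z,z) = 0$.  For $l < i \leq l'$, the increment
\begin{align*}
\varphi(i) - \varphi(i-1) = \sum_{t^- < j \leq t^+} \sgn(Y_j - Y_i)
\end{align*}
is nondecreasing in $i$.  So $\varphi$ is convex, and $t$ can be moved to $l$ or $l'$ without decreasing $S$.  The cut then lies at the boundary of a run or merges with a neighbor.  This contradicts the choice of the sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embedding}]
Let $M = 4D$, and let $\mathbf{1} \in \real^M$ be the vector of ones.  For $i = 1, \ldots, D$, let $e_i$ and $f_i$ be supported on the levels $4i-3, \ldots, 4i$, where they have the entries
\begin{align*}
(1,-2,1,0) \qquad \textrm{and} \qquad (0,1,-2,1),
\end{align*}
respectively.  Each of these vectors $x$ satisfies $\sum_a x(a) = \sum_a a \, x(a) = 0$, so that
\begin{align*}
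\omega(\mathbf{1}, x) = \sum_{a=1}^M (2a - M - 1) \, x(a) = 0.
\end{align*}
If the support of $x$ lies below the support of $y$, then $\omega(x,y)$ is the product of their coordinate sums.  Hence vectors with different indices $i$ are $\omega$-orthogonal.  Summing $e_i(a) f_i(b) - e_i(b) f_i(a)$ over the six pairs $a < b$ gives $\omega(e_i,f_i) = 1 - 2 + 1 + 3 - 2 + 1 = 2$.  For $e(u) = \sum_i u_i e_i$ and $f(v) = \sum_i v_i f_i$ it follows that
\begin{align}  \label{eq:gadget}
\omega(e(u),e(u')) = \omega(f(v),f(v')) = 0 \qquad \textrm{and} \qquad \omega(e(u),f(v)) = 2 \langle u,v \rangle.
\end{align}

We first construct data with $4N$ groups.  For each $u \in \cU$ in turn, append two groups with count vectors $2rH \mathbf{1} + r \, e(u)$ and $2rH \mathbf{1} - r \, e(u)$.  Then do the same with $f(v)$ for each $v \in \cV$.  All counts are even and nonnegative.  Each group has $8rDH$ observations, and all levels are equally frequent in the whole data set.

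We have $z_t = 2trH \mathbf{1} + r z_t'$, where $z_t' = 0$ for even $t$, the vector $z_t'$ runs through the $e(u)$ for odd $t < 2N$, and it runs through the $f(v)$ for odd $t > 2N$.  Consequently, $\omega(z_t,z_{t'}) = r^2 \omega(z_t',z_{t'}')$.  Any sequence of cuts has exactly one step from some $t \leq 2N$ to some $t' > 2N$.  By \eqref{eq:gadget}, all other steps contribute nothing to the last sum in \eqref{eq:S}, and this step contributes $0$ or $2r^2 \langle u,v \rangle$ for some $u \in \cU$ and $v \in \cV$.  Each of these values arises from some sequence of cuts, which proves \eqref{eq:embedding} for the grouped data.

To obtain distinct predictor values, arrange the observations within each group in nonincreasing order of the outcome, and let $X_i = i$.  By Lemma \ref{le:runs}, $S_*$ does not change.

To obtain distinct outcomes as well, modify the grouped data before this last step.  As all counts are even, the observations can be matched into $n/2$ couples that share both group and level.  If the $j$-th couple has level $a$, replace its outcomes by $a + j/(2n)$ and $a - j/(2n)$.  Comparisons between different levels are unchanged.  The four comparisons between two couples at the same level have signs that sum to zero, as before.  Hence $\omega$ is unchanged on every pair of groups, and so is $S_*$.  Now order the observations within each group and apply Lemma \ref{le:runs} as above.
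\end{proof}

For part (b) of Theorem \ref{thm:lower}, and only there, we use the following result.

\begin{lemma}[{\citealp[Lemma 3.1]{Saha2026}}]  \label{le:SXY}
There are absolute constants\/ $K_0$, $L_0$, and\/ $w_0$ with the following property.  For integers\/ $b \geq 1$ and\/ $L \geq L_0$, let\/ $B = \lceil L^{K_0 b \sqrt{L}} \rceil$.  There are maps\/ $\alpha, \beta : \{0,1\}^b \to \{0, \ldots, B-1\}^{w_0}$ and a set\/ $T$ of integers such that, for all\/ $x = (x_1, \ldots, x_L)$ and\/ $y = (y_1, \ldots, y_L)$ in\/ $(\{0,1\}^b)^L$, the sum\/ $\sum_{i=1}^L \langle \alpha(x_i), \beta(y_i) \rangle$ is at most\/ $B$ and belongs to\/ $T$ if, and only if, $\langle x,y \rangle = 0$.
\end{lemma}

The sample size in Theorem \ref{thm:embedding} is proportional to the magnitude of the entries.  We therefore need an effective reduction with an explicit bound on that magnitude.  The steps below are the Chinese remainder argument of \citet{Chen2020} and the tensoring argument of \citet{Williams2018}, and we include them to verify this bound.

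\begin{lemma}  \label{le:dimension}
For all\/ $\lambda, \eta > 0$ there is an integer\/ $D$ such that the following holds for large\/ $N$.  From two lists of\/ $N$ vectors in\/ $\{0,1\}^{\lceil \lambda \log N \rceil}$ one can compute, in time\/ $N^{1 + \eta + o(1)}$, at most\/ $N^\eta$ pairs\/ $(\cU,\cV)$ of lists of\/ $N$ vectors in\/ $\integer^D$, with entries of absolute value at most\/ $N^\eta$.  The original lists contain an orthogonal pair if, and only if, $\max_{u \in \cU, v \in \cV} \langle u,v \rangle > 0$ for at least one of these pairs of lists.
\end{lemma}

\begin{proof}
Let $L \geq \max(L_0,2)$ be a constant to be chosen, and apply Lemma \ref{le:SXY} with $b = \lfloor \frac{1}{2} \log \log N \rfloor$.  There are $B^{2 w_0 2^b} = N^{o(1)}$ candidate pairs $(\alpha,\beta)$.  For each of them we can take $T$ to be the set of sums attained on orthogonal pairs, and check the required properties in time $2^{\cO(bL)} = N^{o(1)}$.  So suitable $\alpha$, $\beta$, and $T$ can be found in time $N^{o(1)}$.  We extend $\alpha$ and $\beta$ to maps from $\{0,1\}^{bL}$ to $\integer^{w_0 L}$ by concatenation.

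Pad the input vectors with zeros and split each into $k$ pieces of length $bL$, where $k \leq 2 \lambda (\log N)/(bL)$ for large $N$.  For large $t$ there are at least $t$ primes up to $t^2$, so we can choose distinct primes $\ell_1, \ldots, \ell_k$ in $(B, (B+k)^2]$.  Let $\Pi$ be their product.  Since $\log k \leq 3b$ for large $N$,
\begin{align*}
\log \Pi \leq 2k \log(B+k) \leq K_1 \lambda \, \frac{\log L}{\sqrt{L}} \, \log N
\end{align*}
for large $N$, with an absolute constant $K_1$.  Fix $L$ so large that this gives $\Pi \leq N^{\eta/5}$.

For a vector $x$ in the first list, with pieces $x^{(1)}, \ldots, x^{(k)}$, let $\bar{x} \in \{0, \ldots, \Pi - 1\}^{w_0 L}$ be congruent to $\alpha(x^{(j)})$ modulo $\ell_j$ for each $j$.  Define $\bar{y}$ for the second list in the same way, using $\beta$.  As $\ell_j > B$, the remainder of $\langle \bar{x}, \bar{y} \rangle$ modulo $\ell_j$ equals $\langle \alpha(x^{(j)}), \beta(y^{(j)}) \rangle$.  Thus $\langle x,y \rangle = 0$ if, and only if, $\langle \bar{x}, \bar{y} \rangle$ belongs to
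\begin{align*}
\bar{T} = \{ t \in \integer : 0 \leq t \leq w_0 L \Pi^2, \ (t \bmod \ell_j) \in T \textrm{ for all } j \}.
\end{align*}
For each $t \in \bar{T}$, form the lists of the vectors
\begin{align*}
u = \big( 1, \, (\bar{x},1) \otimes (\bar{x},1) \big) \qquad \textrm{and} \qquad v = \big( 1, \, -(\bar{y},-t) \otimes (\bar{y},-t) \big)
\end{align*}
in dimension $D = 1 + (w_0 L + 1)^2$.  Then $\langle u,v \rangle = 1 - (\langle \bar{x}, \bar{y} \rangle - t)^2$ is positive if, and only if, $\langle \bar{x}, \bar{y} \rangle = t$.  Both $|\bar{T}|$ and the entries are $\cO(\Pi^4)$, hence at most $N^\eta$ for large $N$.  The bound on the running time follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $\delta < \kappa - 1$.  The C index of a given transformation can be evaluated in time $\cO(n \log n)$ \citep{Knight1966}.  It thus suffices to rule out an algorithm that computes $\CID_*$ with error at most $\varepsilon = n^{-\kappa}$ in time $\cO(n^{\kappa-\delta})$.  Suppose that there is one.

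Given lists as in Theorem \ref{thm:embedding}, put $n_0 = 32NDH$ and $r = 2 \lceil n_0^{2/\kappa - 1} \rceil$.  Then $n = r n_0$ satisfies $n_0^{2/\kappa} \leq n \leq 4 n_0^{2/\kappa}$, and so $\varepsilon \leq n_0^{-2}$.  If no inner product is positive, then $\CID_* = \frac{1}{2}$.  Otherwise \eqref{eq:CID} and \eqref{eq:embedding} give
\begin{align*}
\CID_* > \frac{1}{2} + \frac{2r^2}{n^2} = \frac{1}{2} + \frac{2}{n_0^2} \geq \frac{1}{2} + 2 \varepsilon.
\end{align*}
By comparing the output of the algorithm with $\frac{1}{2} + \varepsilon$, we decide whether a positive inner product exists, in time
\begin{align}  \label{eq:time}
\cO(n^{\kappa - \delta}) = \cO(n_0^{2 - 2\delta/\kappa}) = \cO((NDH)^{2-\delta}).
\end{align}
Let $\lambda$ be the constant that OVH provides for $\delta/2$.

For part (a), map the Boolean vectors $x$ and $y$ to $u = (1,x)$ and $v = (1,-y)$.  Then $\langle u,v \rangle > 0$ if, and only if, $\langle x,y \rangle = 0$.  Here $H = 1$ and $D = \cO(\log N)$, so \eqref{eq:time} is $\cO(N^{2 - \delta/2})$, contrary to OVH.

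For part (b), apply Lemma \ref{le:dimension} with $\eta = \delta/6$, and let $M = 4D$, which depends on $\kappa$ and $\delta$ only.  The total time for all pairs of lists is
\begin{align*}
N^{1 + \eta + o(1)} + \cO \big( N^\eta N^{(1+\eta)(2-\delta)} \big) = \cO(N^{2 - \delta/2}),
\end{align*}
again contrary to OVH.
\end{proof}

We turn to the algorithm.  Its first ingredient approximates the Mann--Whitney statistics of all pairs of initial segments of two sequences.

\begin{lemma}  \label{le:oracle}
Let\/ $d \leq L$ be powers of two, and let\/ $\Lambda = \log(2L)$.  For real sequences\/ $(y_a)$ and\/ $(y_b')$ of length at most\/ $L$, put
\begin{align*}
c(i,j) = \sum_{a \leq i} \sum_{b \leq j} \sgn(y_a - y_b').
\end{align*}
After preprocessing in time\/ $\cO(L d \Lambda^2)$, one can evaluate a function\/ $\tilde{c}$ with\/ $|\tilde{c} - c| \leq 4 \Lambda^2 L/d$ at any point in time\/ $\cO(\Lambda^2)$.
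\end{lemma}

\begin{proof}
For $K = 2^k$, the Hammersley set consists of the points $(l/K, \bar{l}/K)$ for $0 \leq l < K$, where $\bar{l}$ arises from $l$ by reversing its $k$ binary digits.  The number of its points in $[0,x) \times [0,y)$ differs from $Kxy$ by at most $k + 1$ \citep{Matousek1999}.  Indeed, every dyadic rectangle of area $1/K$ contains exactly one point.  The interval $[0,x)$ splits into at most $k + 1$ pieces, each of which is a dyadic interval of length at least $1/K$ or is contained in one of length $1/K$.  The strip over each piece contributes an error of at most one.

It suffices to approximate the number of pairs $a \leq i$, $b \leq j$ with $y_a < y_b'$ within $2 \Lambda^2 L/d$, as the reverse inequality is handled in the same way.  Sort both sequences into one list, placing terms of $(y_b')$ first in case of ties.  Then $y_a < y_b'$ if, and only if, $y_a$ precedes $y_b'$.  Pad the list with empty slots to length $2L$ and build a complete binary tree over it.  For a node whose children have $h$ slots each, let $A$ be the set of indices $a$ in the left child and $B$ the set of indices $b$ in the right child.  The sets $A \times B$ partition the pairs with $y_a < y_b'$.  So the desired number is the sum over all nodes of $A_i B_j$, where $A_i = |A \cap [1,i]| \leq h$ and $B_j = |B \cap [1,j]| \leq h$.

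For this node, take the Hammersley set with $K = hd$ points.  Map each point $(x,y)$ to the pair $(a,b)$ formed by the $(\lfloor hx \rfloor + 1)$-th smallest element of $A$ and the $(\lfloor hy \rfloor + 1)$-th smallest element of $B$, and give the pair the weight $h/d$.  Discard the point if one of these elements does not exist.  A point yields a pair with $a \leq i$ and $b \leq j$ if, and only if, $x < A_i/h$ and $y < B_j/h$.  The total weight of these pairs thus differs from $A_i B_j$ by at most $(h/d) \log(2hd) \leq 2 \Lambda h/d$.

There are $L/h$ nodes for each of the $\Lambda$ values of $h$.  Altogether we obtain at most $Ld\Lambda$ weighted pairs, and an error of at most $2\Lambda^2 L/d$.  A range tree on these pairs is built in time $\cO(Ld\Lambda^2)$ and returns the total weight in any quadrant in time $\cO(\Lambda^2)$ \citep{Bentley1980}.
\end{proof}

The second ingredient is the butterfly recursion for maxima.

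\begin{lemma}  \label{le:butterfly}
Let\/ $d \leq L$ be powers of two, let\/ $\Lambda = \log(2L)$, and let\/ $I$ and\/ $J$ be sets of\/ $L$ consecutive integers.  Suppose that\/ $c : I \times J \to \real$ satisfies
\begin{align}  \label{eq:mixed}
|c(i,j) - c(i,j') - c(i',j) + c(i',j')| \leq |i - i'| \, |j - j'|,
\end{align}
and that\/ $|\tilde{c} - c| \leq \eta$.  Given\/ $A : I \to \real \cup \{-\infty\}$, one can find indices\/ $i(j) \in I$ for all\/ $j \in J$ such that
\begin{align*}
A(i(j)) + c(i(j),j) \geq \max_{i \in I} \big( A(i) + c(i,j) \big) - \Lambda \left( L/d + 2\eta \right) ,
\end{align*}
using\/ $\cO(Ld\Lambda)$ evaluations of\/ $\tilde{c}$ and\/ $\cO(Ld\Lambda)$ further operations.
\end{lemma}

\begin{proof}
Write $\Psi(i,j) = A(i) + c(i,j)$ and $L/d = 2^k$.  Dyadic intervals of $I$ and $J$ are those obtained by repeated halving.  For $l = 0, \ldots, k$ and all dyadic intervals $P \subseteq I$ and $Q \subseteq J$ with $|P| = 2^l$ and $|Q| = 2^{k-l}$, we compute an index $i(P,Q) \in P$ such that
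\begin{align}  \label{eq:invariant}
\Psi(i(P,Q), j) \geq \max_{i \in P} \Psi(i,j) - l \, (2^k + 2\eta) \qquad \textrm{for all } j \in Q.
\end{align}
For $l = 0$, take the only element of $P$.  For $l \geq 1$, let $P_1$ and $P_2$ be the halves of $P$, and let $Q'$ be the dyadic interval of twice the length that contains $Q$.  The indices $i_1 = i(P_1,Q')$ and $i_2 = i(P_2,Q')$ are known from the previous round.  Let $j_0 = \min Q$, and let $i(P,Q)$ be whichever of the two has the larger value of $A(\cdot) + \tilde{c}(\cdot,j_0)$.

Suppose that $i_1$ is chosen, the other case being symmetric.  If $A(i_2)$ is finite, then so is $A(i_1)$, and $\Psi(i_1,j_0) \geq \Psi(i_2,j_0) - 2\eta$.  By \eqref{eq:mixed} and $|P| \, |Q| = 2^k$, it follows that
\begin{align*}
\Psi(i_1,j) \geq \Psi(i_2,j) - 2\eta - 2^k \qquad \textrm{for all } j \in Q.
\end{align*}
This is trivially true if $A(i_2) = -\infty$.  Together with \eqref{eq:invariant} for $(P_1,Q')$ and $(P_2,Q')$, it proves \eqref{eq:invariant} for $(P,Q)$.

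After round $k$, each $j$ has $d$ candidates $i(P,\{j\})$, one for each dyadic $P$ of length $2^k$.  Let $i(j)$ be the candidate that maximizes $A(\cdot) + \tilde{c}(\cdot,j)$.  This loses at most a further $2\eta$, and $k + 1 \leq \Lambda$.  Each round involves $L^2/2^k = Ld$ pairs $(P,Q)$, and the final selection uses $Ld$ evaluations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Sort the observations by predictor value, breaking ties arbitrarily.  In this proof cuts refer to positions $0, \ldots, n$ in the sorted list.  A position $i$ is \textit{admissible} if $i \in \{0,n\}$ or $X_i < X_{i+1}$.  Put
\begin{align*}
G(i,j) = \sum_{i < a < b \leq j} \sgn(Y_a - Y_b).
\end{align*}
For admissible cuts $0 = t_0 < \cdots < t_h = n$ we have $S = -G(0,n) + \sum_r G(t_{r-1},t_r)$.  We call the last sum the \textit{gain}.  By \eqref{eq:CID}, we need to maximize the gain up to an error of $\Delta = \varepsilon n^2 (1-\gamma)$.

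The recursion $G(i,j) = G(i+1,j) + G(i,j-1) - G(i+1,j-1) + \sgn(Y_{i+1} - Y_j)$ for $j \geq i + 2$ gives all values of $G$ in time $\cO(n^2)$.  Dynamic programming then finds the exact optimum in the same time.  We show that, for every power of two $d \leq n$, an error of $\cO((n/d) \log^4 n)$ can be achieved in time $\cO(nd \log^4 n)$.  This proves the theorem.  Indeed, an error of at most $\Delta$ results for some $d = \cO(1 + n \log^4 n / \Delta)$, and if this $d$ exceeds $n$, the exact algorithm meets the claimed bound.

\textit{One interval.}  Append observations with arbitrary outcomes until the number of positions is a power of two, and declare the new positions inadmissible.  Consider a dyadic interval $I$ of positions, with left half $I^-$ and right half $I^+$ of length $L$ each, and let $\mu = \max I^-$.  For $i \in I^-$ and $j \in I^+$,
\begin{align}  \label{eq:split}
G(i,j) = G(i,\mu) + G(\mu,j) + c_I(i,j), \qquad c_I(i,j) = \sum_{i < a \leq \mu} \; \sum_{\mu < b \leq j} \sgn(Y_a - Y_b).
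\end{align}
All values $G(i,\mu)$ and $G(\mu,j)$ can be computed in time $\cO(L \log n)$, by adding observations one at a time and counting the smaller and larger ones already present \citep{Fenwick1994}.  The function $c_I$ satisfies \eqref{eq:mixed}, because its mixed difference is a sum of $|i-i'| \, |j-j'|$ signs.

If $L > d$, apply Lemma \ref{le:oracle} to the sequences $Y_\mu, Y_{\mu-1}, \ldots, Y_{\mu-L+2}$ and $Y_{\mu+1}, \ldots, Y_{\mu+L}$.  This gives an approximation $\tilde{c}_I$ with error at most $\eta_I = 4 (L/d) \log^2(2L)$.  For any function $A$ on $I^-$, Lemma \ref{le:butterfly} then maximizes $A(i) + c_I(i,j)$ over $i \in I^-$, for all $j \in I^+$, with a loss of at most $\rho_I = (L/d + 2\eta_I) \log(2L)$.  This takes time $\cO(Ld \log^3 n)$.  If $L \leq d$, we tabulate $\tilde{c}_I = c_I$ and maximize exactly in time $\cO(L^2) = \cO(Ld)$, and we put $\eta_I = \rho_I = 0$.  In both cases, let $\tilde{G}(i,j)$ be given by \eqref{eq:split} with $\tilde{c}_I - \eta_I$ in place of $c_I$, so that
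\begin{align}  \label{eq:Gtilde}
G(i,j) - 2\eta_I \leq \tilde{G}(i,j) \leq G(i,j).
\end{align}

\textit{The recursion.}  We visit the intervals in the order used by \citet[Lemma 3.5]{Kunnemann2017}.  Initialize $V(0) = 0$ and $V(j) = -\infty$ for $j > 0$.  Starting from the interval of all positions, process an interval $I$ with at least two elements as follows.
\begin{enumerate}
\item Process $I^-$.
\item With $A(i) = V(i) + G(i,\mu)$, find the approximate maximizers $i(j) \in I^-$ for $j \in I^+$.  For each admissible $j \in I^+$ with $V(i(j)) + \tilde{G}(i(j),j) > V(j)$, replace $V(j)$ by the larger value and record $i(j)$ as the predecessor of $j$.
\item Process $I^+$.
\end{enumerate}
The output is the sequence of cuts obtained by following predecessors from $n$.

\textit{Error.}  When step 2 is executed for $I$, the values $V(i)$ for $i \in I^-$ are final.  This is because an interval that contains such an $i$ in its right half either lies within $I^-$ or contains all of $I$ in its right half, and in both cases its step 2 has already been executed.

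Let $i < j$ be admissible, and let $I$ be the smallest dyadic interval that contains both.  By the choice of $i(j)$ and the first inequality in \eqref{eq:Gtilde}, the final values satisfy
\begin{align}  \label{eq:step}
V(j) \geq V(i) + G(i,j) - \rho_I - 2\eta_I.
\end{align}
Sum \eqref{eq:step} over the consecutive cuts of an optimal sequence.  Each interval $I$ occurs at most once, since at most one pair of consecutive cuts satisfies $i \leq \mu < j$.  The lengths of all dyadic intervals sum to $\cO(n \log n)$.  Hence $V(n)$ falls short of the optimal gain by at most
\begin{align*}
\sum_I (\rho_I + 2\eta_I) = \cO \big( (n/d) \log^4 n \big).
\end{align*}
Inadmissible positions keep the value $-\infty$, so the output is an admissible sequence of cuts from $0$ to $n$.  By the second inequality in \eqref{eq:Gtilde}, its gain is at least $V(n)$.

\textit{Time.}  The bounds $\cO(Ld \log^3 n)$ sum to $\cO(nd \log^4 n)$ over all intervals.  All finite values of $\tilde{c}_I$, $\tilde{G}$, and $V$ are multiples of $1/d$ of polynomial size, so arithmetic operations take constant time.
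\end{proof}

\begin{thebibliography}{99}

\bibitem[Ayer et~al.(1955)]{Ayer1955}
Ayer, M., Brunk, H.~D., Ewing, G.~M., Reid, W.~T., and Silverman, E. (1955).
An empirical distribution function for sampling with incomplete information.
\textit{Annals of Mathematical Statistics}, 26:641--647.

\bibitem[Barlow et~al.(1972)]{Barlow1972}
Barlow, R.~E., Bartholomew, D.~J., Bremner, J.~M., and Brunk, H.~D. (1972).
\textit{Statistical Inference under Order Restrictions}. Wiley.

\bibitem[Bentley(1980)]{Bentley1980}
Bentley, J.~L. (1980).
Multidimensional divide-and-conquer.
\textit{Communications of the ACM}, 23:214--229.

\bibitem[Brown and Hettmansperger(2002)]{Brown2002}
Brown, B.~M. and Hettmansperger, T.~P. (2002).
Kruskal--Wallis, multiple comparisons and Efron dice.
\textit{Australian and New Zealand Journal of Statistics}, 44:427--438.

\bibitem[Cand\`es et~al.(2009)]{Candes2009}
Cand\`es, E., Demanet, L., and Ying, L. (2009).
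A fast butterfly algorithm for the computation of Fourier integral operators.
\textit{Multiscale Modeling and Simulation}, 7:1727--1750.

\bibitem[Chen(2020)]{Chen2020}
Chen, L. (2020).
On the hardness of approximate and exact (bichromatic) maximum inner product.
\textit{Theory of Computing}, 16.  arXiv:1802.02325.

\bibitem[Fawcett and Niculescu-Mizil(2007)]{Fawcett2007}
Fawcett, T. and Niculescu-Mizil, A. (2007).
PAV and the ROC convex hull.
\textit{Machine Learning}, 68:97--106.

\bibitem[Fenwick(1994)]{Fenwick1994}
Fenwick, P.~M. (1994).
A new data structure for cumulative frequency tables.
\textit{Software: Practice and Experience}, 24:327--336.

\bibitem[Fishburn(1983)]{Fishburn1983}
Fishburn, P.~C. (1983).
Transitive measurable utility.
\textit{Journal of Economic Theory}, 31:293--317.

\bibitem[Fisher(1958)]{Fisher1958}
Fisher, W.~D. (1958).
On grouping for maximum homogeneity.
\textit{Journal of the American Statistical Association}, 53:789--798.

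\bibitem[Geiges(2008)]{Geiges2008}
Geiges, H. (2008).
\textit{An Introduction to Contact Topology}. Cambridge University Press.

\bibitem[Gneiting and Walz(2022)]{Gneiting2022}
Gneiting, T. and Walz, E.-M. (2022).
Receiver operating characteristic (ROC) movies, universal ROC (UROC) curves, and coefficient of predictive ability (CPA).
\textit{Machine Learning}, 111:2769--2797.

\bibitem[Harrell et~al.(1996)]{Harrell1996}
Harrell, F.~E., Lee, K.~L., and Mark, D.~B. (1996).
Multivariable prognostic models: Issues in developing models, evaluating assumptions and adequacy, and measuring and reducing errors.
\textit{Statistics in Medicine}, 15:361--387.

\bibitem[Jackson et~al.(2005)]{Jackson2005}
Jackson, B., Scargle, J.~D., et~al. (2005).
An algorithm for optimal partitioning of data on an interval.
\textit{IEEE Signal Processing Letters}, 12:105--108.

\bibitem[Knight(1966)]{Knight1966}
Knight, W.~R. (1966).
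A computer method for calculating Kendall's tau with ungrouped data.
\textit{Journal of the American Statistical Association}, 61:436--439.

\bibitem[K\"unnemann et~al.(2017)]{Kunnemann2017}
K\"unnemann, M., Paturi, R., and Schneider, S. (2017).
On the fine-grained complexity of one-dimensional dynamic programming.
In \textit{Proceedings of ICALP 2017}.  Numbering as in arXiv:1703.00941.

\bibitem[Matou\v{s}ek(1999)]{Matousek1999}
Matou\v{s}ek, J. (1999).
\textit{Geometric Discrepancy}. Springer.

\bibitem[Michielssen and Boag(1996)]{Michielssen1996}
Michielssen, E. and Boag, A. (1996).
A multilevel matrix decomposition algorithm for analyzing scattering from large structures.
\textit{IEEE Transactions on Antennas and Propagation}, 44:1086--1093.

\bibitem[Navas-Palencia(2020)]{NavasPalencia2020}
Navas-Palencia, G. (2020).
Optimal binning: Mathematical programming formulation.
Preprint, arXiv:2001.08025.

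\bibitem[OpenAI(2026)]{OpenAI2026}
OpenAI (2026).
The exponential time hypothesis is false.
Preprint, \url{https://github.com/openai/math}.

\bibitem[Saha et~al.(2026)]{Saha2026}
Saha, B., Xu, Y., and Ye, C. (2026).
Furthest pair requires quadratic time in superconstant dimension under SETH.
Preprint, arXiv:2606.25887.

\bibitem[Steinhaus and Trybu{\l}a(1959)]{Steinhaus1959}
Steinhaus, H. and Trybu{\l}a, S. (1959).
On a paradox in applied probabilities.
\textit{Bulletin de l'Acad\'emie Polonaise des Sciences}, 7:67--69.

\bibitem[Toccaceli(2026)]{Toccaceli2026}
Toccaceli, P. (2026).
CRPS-optimal binning for univariate conformal regression.
Preprint, arXiv:2603.22000.

\bibitem[Walz et~al.(2025)]{Walz2025}
Walz, E.-M., Eberl, A., and Gneiting, T. (2025).
Assessing monotone dependence: Area under the curve meets rank correlation.
Preprint, arXiv:2510.17994.

\bibitem[Williams(2005)]{Williams2005}
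Williams, R. (2005).
A new algorithm for optimal 2-constraint satisfaction and its implications.
\textit{Theoretical Computer Science}, 348:357--365.

\bibitem[Williams(2018)]{Williams2018}
Williams, R. (2018).
On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity.
In \textit{Proceedings of SODA 2018}, pages 1207--1215.

\end{thebibliography}

\end{document}
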